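# Large-N interpolation for adaptive quantum algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Bouland, Brandão, Docter, Hayden and Xu control parallel quantum tests on random permutations by interpolating from infinite dimension. We ask for how many *adaptive* queries the large-$N$ limit can be trusted. Our oracles are block matrices of polynomials in random permutations and i.i.d. diagonal matrices, with bounded degree and boundedly many blocks, given in a randomly relabeled basis. If two such $N$-dimensional ensembles have the same large-$N$ limit, we prove that $k$ adaptive queries distinguish them with advantage $O(k^3/N)$. This is optimal for the class. For polynomials in Haar unitaries and their inverses, given in a Haar random basis, the bound improves to $\tilde O(k^4/N^2)$. As consequences, short words that satisfy no relation look independent to adaptive algorithms, and testing bipartiteness or expansion of bounded-degree graphs takes $\Omega(N^{1/3})$ quantum queries. The latter removes the polylogarithmic loss in the best previous bounds. The proof continues an arbitrary algorithm analytically in the dimension.

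## 1 Introduction

Random permutations and Haar unitaries become simple as their dimension $N$ grows. A few permutations generate a graph that is locally a tree, and a few unitaries become free. Chen, Bouland, Brandão, Docter, Hayden and Xu [CBB+24] turned this simplicity into a construction of unitary designs, using two principles. First, at $N=\infty$, different words in random phased permutations behave like independent ones. Second, the finite-$N$ corrections can be bounded by extending the distinguisher to every dimension and interpolating. For $k$ queries, their correction term grows like $k^8/N$.

Both principles are proved there for parallel queries. The first needs some restriction, since successive queries expose the relation among $Z_1$, $Z_2$ and $Z_2Z_1$. But this attack already works at $N=\infty$, so it says nothing about the second principle. We ask:

> *How many adaptive queries does it take to learn something that is invisible in the large-$N$ limit?*

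For instance, if some words satisfy no relation at all, how hard is it to tell them from independent permutations?

Individual cases have been studied under other names. A random regular graph and a random bipartite regular graph have the same limit, and this underlies the classical $\Omega(\sqrt N)$ bound for testing bipartiteness [GR02]. Ambainis, Childs and Liu [ACL11] gave quantum testers with exponent $1/3$ for bipartiteness and expansion, and an $\tilde\Omega(N^{1/4})$ lower bound for expansion. Kayal, Sen and Szabó [KSS26] recently proved $\tilde\Omega(N^{1/3})$ for both problems.

We show that the cube root is a general law for polynomials in random permutations, with no logarithmic loss. For polynomials in Haar unitaries, the limit remains valid up to roughly $\sqrt N$ queries.

### 1.1 Main results

Let $P_1,\dots,P_m$ be independent uniform $n\times n$ permutation matrices. Independently, give the points $x\in[n]$ i.i.d. labels $\omega_x$ from any distribution. A *word* is a product of matrices $P_j^{\pm1}$ and diagonal matrices $\operatorname{diag}(\varphi(\omega_x))$ with $|\varphi|\le1$. Its *length* is the number of factors $P_j^{\pm1}$. A random phased permutation is thus a word of length one.

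**Definition (Ensembles).** A *permutation ensemble* of width $d$ and integer degree $L\ge1$ is a finite family $(U_i)_{i\in I}$ of $d\times d$ block matrices such that:

1. each block is a finite linear combination of words of length at most $L$, given by a formula that does not depend on $n$;
2. in each block row and block column, the absolute values of the coefficients sum to at most $2^L$;
3. $\|U_i\|\le1$ for every $n$ and every outcome.

The whole family is conjugated by one uniformly random permutation of the $N=dn$ basis vectors.

A *Haar ensemble* is defined in the same way, except that the $P_j$ are Haar unitaries, there are no diagonal factors, and the conjugation is by a Haar unitary.

At width one the conjugation does not change the distribution. Inverse and controlled queries are covered by putting $U_i^\dagger$ and the identity in the family. Permutation ensembles also accommodate conjugates and transposes; Haar ensembles do not.

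Given two ensembles with the same index set, let $\mathrm{Adv}_k(N)$ be the best distinguishing advantage with $k$ adaptive queries, where the index $i$ may be in superposition. Throughout, $N$ is a multiple of both widths. Having the *same limit* means that the normalized invariant moments agree as $N\to\infty$ (Section 2.2). No rate of convergence is assumed.

**Theorem 1 (Permutations).** *For two permutation ensembles of width at most $d$ and degree $L$, the limit $\mathrm{Adv}_k(\infty)=\lim_N\mathrm{Adv}_k(N)$ exists, and*
$$|\mathrm{Adv}_k(N)-\mathrm{Adv}_k(\infty)|\le C\sqrt{\frac{d(kL)^3}{N}}.$$
*If the ensembles have the same limit, then*
$$\mathrm{Adv}_k(N)\le C\,\frac{d(kL)^3}{N}.$$
*The constant $C$ is absolute. In particular, it does not depend on $m$ or $|I|$.*

So any fixed pair of permutation ensembles obeys a dichotomy. Either a constant number of queries achieves a nonvanishing advantage, or constant advantage requires $\Omega(N^{1/3})$ queries.

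**Theorem 2 (Haar unitaries).** *For two Haar ensembles of width at most $d$ and degree $L$, put $\eta=d\,(kL)^2\log^2(2kLd|I|)/N$. Then $\mathrm{Adv}_k(\infty)$ exists and $|\mathrm{Adv}_k(N)-\mathrm{Adv}_k(\infty)|\le C\eta$. If the ensembles have the same limit, then $\mathrm{Adv}_k(N)\le C\eta^2$.*

We do not know whether Theorem 2 is optimal. The second bound of Theorem 1 is optimal in $k$ and $N$.

**Proposition 3 (Optimality).** *For even $N$ and $C\le k\le N^{1/3}/C$, there are two permutation ensembles of width at most $2$ and degree $1$ that have the same limit and satisfy $\mathrm{Adv}_k(N)=\Omega(k^3/N)$.*

Our first application is an adaptive form of the independence of words.

**Corollary 4 (Free words are independent).** *Let $w_1,\dots,w_r$ be elements of length at most $L$ that freely generate a subgroup of a free group. Consider distinguishing $(w_i(Z_1,\dots,Z_m))_{i\le r}$ from $r$ independent copies of $Z_1$, using $k$ adaptive forward, inverse or controlled queries to this family.*

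- *If the $Z_j$ are independent uniform permutations, or independent uniform phased permutations, the advantage is $O((kL)^3/N)$.*
- *If they are independent Haar unitaries, it is $O((kL)^4\log^4(2kLr)/N^2)$.*

For example, three generators give $2^\kappa$ such words of length $2\kappa+1$:
$$w_s=g_sZ_3g_s,\qquad g_s=Z_{s_1}\cdots Z_{s_\kappa},\qquad s\in\{1,2\}^\kappa. \tag{1.1}$$
Thus composition alone turns three secret permutations or unitaries into exponentially many, which can be queried in superposition.

**Corollary 5 (Graph testing).** *For graphs of maximum degree $4$ on an even number $N$ of vertices, each of the following tasks requires $\Omega(N^{1/3})$ quantum adjacency-list queries:*

- *distinguishing bipartite graphs from graphs that are $1/40$-far from bipartite;*
- *distinguishing graphs of vertex expansion at least $1/16$ from graphs made of two disconnected halves.*

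### 1.2 Proof idea

**An algorithm in every dimension.** After symmetrization, the gates of an algorithm commute with relabeling the basis. They lie in an algebra that does not depend on $N$. The dimension enters only through the unitary that separates the query register from the memory, and we write this unitary explicitly. Keeping the gates and varying $N$ gives an algorithm in each dimension $N\ge20k$.

**Complex dimensions.** For permutations, the mean acceptance probability becomes a holomorphic function of $y=N^{-1/2}$. Take $d,L=O(1)$. We show that this function is at most $e^{O(k)}$ on a disc of radius about $k^{-1/2}$, so it behaves like a polynomial of degree $O(k)$. Counting diagrams would only give $e^{O(k\log k)}$. We avoid the logarithm by running the complex-dimensional algorithm on a Hilbert space, and by recovering the complex-dimensional oracle from randomly thinned permutations.

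**Both signs.** Negative values of $y$ also describe valid algorithms. Bernstein's inequality then bounds the second derivative by $O((k\sqrt k)^2)$, which gives $k^3/N$. Under unitary symmetry the variable is $y=1/N$, and an algorithm in dimension $-N$ turns out to be another algorithm in dimension $N$. The disc has radius about $1/k$, which gives $(k^2/N)^2$ up to logarithms.

### 1.3 Road map

Section 2 fixes notation. Section 3 collects an interpolation inequality and some representation theory. Section 4 extends algorithms and oracles across dimensions, and Section 5 proves Theorems 1 and 2. The appendices prove the corollaries and Proposition 3.

### 1.4 Related work

Extending a distinguisher across dimensions through a stable commutant is the idea of [CBB+24]. Representation theory in complex dimension is due to Deligne [Del07]. The bound $k^3/N$ is familiar from collision problems and small-range distributions [AS04, Zha12], where the algorithm is fixed and the oracle varies. She and Yuen [SY23] apply invariant polynomials to unitary oracles.

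Chen, Garza-Vargas and van Handel [CGH24] showed that samples at the points $1/n$ control a polynomial once $n$ exceeds a constant times its degree. They also combined the duality $N\mapsto-N$ with Bernstein's inequality to study spectral statistics. We borrow both ideas. The new point in our use of duality is that it applies to adaptive algorithms.

Purifying a random group element and decomposing it into irreducibles is standard; see [AMRR11] and the exact recording oracles of [GY25, FLM+26]. Compressed permutation oracles [Car25, CM26] are another route to lower bounds for particular problems. Peng and Wu [PW26] prove a locality statement for constant-query graph algorithms that is close to our Lemma 12. The words (1.1) follow the pattern of [GGM86].

## 2 Notation

We write $V=\mathbb C^N$ and $(n)_j=n(n-1)\cdots(n-j+1)$. The letter $C$ denotes absolute constants. The groups $\mathsf S(N)$ and $\mathsf U(N)$ act on $V$, while $\mathsf S_a$ permutes $a$ coordinates or tensor factors.

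### 2.1 Query algorithms

An *oracle* is a family $U=(U_i)_{i\in I}$ of contractions on $V$. A query applies $\mathcal O=\sum_iU_i\otimes|i\rangle\langle i|$. A $k$-query algorithm consists of a unit vector $A_0$ and contractions $A_1,\dots,A_k$ on $V\otimes\mathbb C^I\otimes W$, where $W$ is a finite-dimensional workspace. It accepts with probability
$$\mathrm{acc}(U)=\|A_k\mathcal OA_{k-1}\cdots A_1\mathcal OA_0\|^2.$$
Its advantage is the absolute difference between the means of $\mathrm{acc}$ on the two ensembles. A standard function query to a permutation costs two of our queries: apply it, add the result to the target register, and undo it.

### 2.2 Large-N limits

A *test graph* $T$ is a finite directed multigraph in which each edge $e$ carries a symbol $U^{(e)}\in\{U_i,\bar U_i:i\in I\}$. If $T$ has $c(T)$ connected components, set
$$t_T(U)=N^{-c(T)}\sum_{\phi:\,\mathrm{vertices}\to[N]}\ \prod_{e=(u\to v)}U^{(e)}_{\phi(v)\phi(u)}.$$
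These are the traffic moments of [Mal20]. They are unchanged when $U$ is replaced by a direct sum of copies of itself.

Two permutation ensembles $U,U'$ have the *same limit* if $\mathbb E\,t_T(U)-\mathbb E\,t_T(U')\to0$ for every $T$. For Haar ensembles, we require this only when $t_T$ is a product of normalized traces of words in the $U_i$ and $U_i^\dagger$.

## 3 Preliminaries

### 3.1 Interpolation for holomorphic functions

The following is a variant of the interpolation argument in [CGH24]. We give a direct proof.

**Lemma 6 (Interpolation).** *Let $\nu\in\{1,2\}$, let $p\ge1$ be an integer, and put $\sigma=p^{1+1/\nu}$. Suppose $f$ is holomorphic near the disc $|z|\le p^{-1/\nu}$ and bounded by $e^p$ on it. Suppose also that $|f(\pm n^{-1/\nu})|\le1$ for all integers $n\ge p$. Then, for real $|z|\le1/(32\sigma)$,*
$$|f(z)-f(0)|\le C\sigma|z|,\qquad |f(z)-f(0)-zf'(0)|\le C\sigma^2z^2.$$

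*Proof.* We first fill the gaps between the samples. Let $F(\zeta)=f(\pm\zeta^{-1/\nu})$, and let $t\ge8p$ be real and not an integer. Put
$$\chi(u)=\Big(1-\frac{u^2}{(6p)^2}\Big)^p\,\frac{\sin u}{u}.$$
Integrate $F(\zeta)\chi(\zeta-t)\sin(\pi t)/((\zeta-t)\sin\pi\zeta)$ around the circle $|\zeta-t|=6p$. The residue at $t$ is $F(t)$. The residue at an integer $j$ has modulus at most $\min(1,(j-t)^{-2})$, and these bounds sum to less than $6$.

On the circle, write $s=|\operatorname{Im}\zeta|$. Then $|\chi|\le(s/3p)^pe^s$ and $|\sin\pi\zeta|\ge\sinh\pi s\ge se^{2s}$. So the integral, divided by $2\pi$, has modulus at most
$$\sup_s\,(e/3p)^ps^{p-1}e^{-s}\le1.$$
Hence $|f|\le7$ on $[-\delta,\delta]$, where $\delta=(8p)^{-1/\nu}$.

Let $h$ be the Taylor polynomial of $f$ of degree $2p$. Cauchy's estimates give $|f-h|\le e^p4^{-p}\le1$ on the disc $|z|\le p^{-1/\nu}/2$. Thus $|h|\le8$ on $[-\delta,\delta]$. Bernstein's inequality for $h$, and Cauchy's estimates for $f-h$, give $|f^{(j)}|\le C(p/\delta)^j$ on $[-\delta/4,\delta/4]$ for $j=1,2$. Taylor's theorem finishes the proof. ∎

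### 3.2 Stable representations

Let $F_a$ be the $\ell^2$ space of functions on $a$-tuples of distinct points of $[N]$. Let $D_j:F_a\to F_{a-1}$ sum over coordinate $j$. Its adjoint $E_j$ inserts a coordinate on which the function does not depend. Put $H_a=\bigcap_j\ker D_j$. Writing $[\lambda]$ for a Specht module, we have [Cas23]
$$H_a\cong\bigoplus_{\mu\vdash a}[N-a,\mu]\otimes[\mu]\qquad(N\ge2a)$$
as a representation of $\mathsf S(N)\times\mathsf S_a$. Every irreducible in $V^{\otimes a}$ occurs in some $H_b$ with $b\le a$.

Similarly, let $H_{a,b}\subset V^{\otimes a}\otimes\bar V^{\otimes b}$ consist of the tensors killed by every contraction of a $V$ with a $\bar V$. Then [Koi89]
$$H_{a,b}\cong\bigoplus_{\alpha\vdash a,\ \beta\vdash b}V_{\alpha,\beta}\otimes[\alpha]\otimes[\beta]\qquad(N\ge a+b),$$
where the $V_{\alpha,\beta}$ are inequivalent irreducibles of $\mathsf U(N)$. Every irreducible in $V^{\otimes a}\otimes\bar V^{\otimes b}$ occurs in some $H_{a-j,b-j}$. For $N\ge2b$, Pieri's rule gives
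$$V\otimes H_{b-1,b}\cong H_{b,b}\oplus H_{b-1,b-1}^{\oplus b}. \tag{3.1}$$

Let the groups act trivially on spaces $W_a$. In the ranges above, the equivariant operators on $\bigoplus_aH_a\otimes W_a$ and on $\bigoplus_bH_{b,b}\otimes W_b$ form faithful copies of, respectively,
$$\bigoplus_a\mathbb C[\mathsf S_a]\otimes\operatorname{End}W_a\qquad\text{and}\qquad\bigoplus_b\mathbb C[\mathsf S_b\times\mathsf S_b]\otimes\operatorname{End}W_b. \tag{3.2}$$
These $C^*$-algebras do not depend on $N$. An element of norm at most one acts as a contraction in *every* unitary representation of the symmetric groups involved.

## 4 New lemmas

### 4.1 Symmetric form of an algorithm

For $G=\mathsf S(N)$, put $\mathcal H=\bigoplus_{a<2k}H_a$. For $G=\mathsf U(N)$, put $\mathcal H=\bigoplus_{1\le b\le k}H_{b-1,b}$.

**Lemma 7 (Symmetric form).** *Let $N\ge20k$. For any $k$-query algorithm, $\mathbb E_{g\in G}\,\mathrm{acc}(g^{-1}Ug)$ is the acceptance probability of a $k$-query algorithm on $V\otimes\mathcal H\otimes\mathbb C^I\otimes W'$ with invariant initial vector and equivariant gates. Here $G$ acts trivially on the last two factors.*

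*Proof.* Adjoin a memory register $L^2(G)$ with the left regular action, and view states as functions of $g$. Start from $g\mapsto gA_0$, and let the gate $\tilde A_t$ act at $g$ by $gA_tg^{-1}$. This algorithm is equivariant and has the required acceptance probability.

The initial vector is invariant, so its memory involves only irreducibles in $\bar V$. Queries do not touch the memory. An equivariant map from $V\otimes\mu$ to $V\otimes\mu'$ vanishes unless $\mu'$ occurs in $\bar V\otimes V\otimes\mu$. So at every query the memory involves only irreducibles in $\bar V\otimes(V\otimes\bar V)^{\otimes(k-1)}$, and these all occur in $\mathcal H$.

Compress $\tilde A_1,\dots,\tilde A_{k-1}$ to these isotypic components. Replace $\tilde A_k$ by the square root of the compression of $\tilde A_k^\dagger\tilde A_k$. Finally, embed the memory in a sum of copies of $\mathcal H$ and extend the gates by zero. ∎

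### 4.2 Coupling the query register to the memory

Let $F_a^\bullet$ be $F_{a+1}$ with coordinates numbered $0,\dots,a$, where coordinate $0$ is the query register. Put $H_a^\bullet=\bigcap_{j=1}^a\ker D_j\subset F_a^\bullet$. In $V\otimes F_a$, the point $x_0$ either is new or equals exactly one $x_j$, which we then delete. This identifies
$$V\otimes F_a=F_a^\bullet\oplus(F_{a-1}^\bullet)^{\oplus a}. \tag{4.1}$$
Let $E=(E_1\ \cdots\ E_a)$ map the second summand to the first, and let $D=E^\dagger$.

For $g\in F_a$, the function $(x_0,x)\mapsto g(x)$ corresponds under (4.1) to $(E_0g,\Delta g)$, where $\Delta$ is a column of $a$ coordinate permutations. Let $\Gamma$ be the $a\times a$ matrix with zero diagonal whose $(i,j)$ entry takes a function of the coordinates other than $j$ and renames $x_i$ as $x_j$. It is self-adjoint and has norm at most $a$. Define
$$K=N-a-\Gamma,\qquad J=E_0+EK^{-1}\Delta,\qquad\Lambda=N-a-\Delta^\dagger K^{-1}\Delta.$$

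**Lemma 8 (Explicit coupling).** *For $a<2k$ and $N\ge20k$, the maps*
$$V\otimes H_a\to H_a^\bullet\oplus(H_{a-1}^\bullet)^{\oplus a},\qquad(f,h)\mapsto\big(f+EK^{-1}h,\ (1+K^{-1})^{1/2}h\big),$$
$$H_a^\bullet\to H_{a+1}\oplus H_a,\qquad f\mapsto\big(f-J\Lambda^{-1}D_0f,\ \Lambda^{-1/2}D_0f\big)$$
*are equivariant unitaries. The first has inverse $(f,h)\mapsto(f-EK^{-1}h',h')$, where $h'=(1+K^{-1})^{-1/2}h$. The second has inverse $(f,g)\mapsto f+J\Lambda^{-1/2}g$.*

*Proof.* Split the sum over $x_j$ according to whether $x_0$ occurs among the other coordinates. This shows that $(f,h)\in V\otimes H_a$ exactly when $h\in(H_{a-1}^\bullet)^{\oplus a}$ and $Df+h=0$.

On such $h$ we have $DE=K$. Indeed, $D_jE_j=N-a$. For $i\ne j$, the expression $D_iE_jh_j$ is the vanishing sum of $h_j$ over $x_i$ with the single term $x_i=x_j$ omitted, so it equals $-\Gamma_{ij}h_j$. Therefore
$$(f,h)=(f+EK^{-1}h,\,0)+(-EK^{-1}h,\,h)$$
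is a decomposition within $V\otimes H_a$. It is orthogonal because $\ker D\perp\operatorname{im}E$. The second term has squared norm $\langle h,(1+K^{-1})h\rangle$. This proves the first claim.

Now let $g\in H_a$, and apply the first map to $(E_0g,\Delta g)$, which has squared norm $N\|g\|^2$. We obtain $Jg\in H_a^\bullet$ and $\|Jg\|^2=\langle g,\Lambda g\rangle$. The map $D_0:H_a^\bullet\to H_a$ has kernel $H_{a+1}$. Its adjoint is $J$, because $Jg-E_0g\perp H_a^\bullet$. Hence $J\Lambda^{-1/2}$ is an isometry onto the orthogonal complement of $H_{a+1}$, which proves the second claim. ∎

Composing these maps gives an equivariant unitary
$$R:\ V\otimes\mathcal H\otimes\mathbb C^I\otimes W'\longrightarrow\bigoplus_{a\le2k}H_a\otimes W_a.$$
Once $W'$ is fixed, the spaces $W_a$ do not depend on $N$.

### 4.3 Extending algorithms to complex dimension

A *pattern* $T$ consists of indices $i_1,\dots,i_{2k}\in I$ and a set partition of $[4k]$. For a family $U$ of any dimension, define
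$$\operatorname{inj}_T(U)=\sum_x\ \prod_{t\le k}(U_{i_t})_{x_{2t-1}x_{2t}}\prod_{t>k}(\bar U_{i_t})_{x_{2t-1}x_{2t}},$$
where the sum is over tuples whose equalities are exactly those of the partition.

**Lemma 9 (Extension).** *Fix a $k$-query algorithm in dimension $N_0\ge20k$. There are functions $c_T(y)$, holomorphic near the disc $|y|^2\le1/(20k)$ except for a possible pole at $0$, such that $\Phi_y=\sum_Tc_T(y)\operatorname{inj}_T$ has the following properties.*

1. *In dimension $N_0$, $\Phi_{N_0^{-1/2}}$ is the acceptance probability averaged over relabelings.*
2. *In each dimension $N\ge20k$, both $\Phi_{N^{-1/2}}$ and $\Phi_{-N^{-1/2}}$ are acceptance probabilities of $k$-query algorithms.*
3. *For nonzero $y$ in the disc and any matrices $U_i$ of dimension $M\le|y|^{-2}$, we have $|\Phi_y(U)|\le(C\max_i\|U_i\|)^{2k}$.*

*Proof.* **Step 1: Integer dimensions.** Put the algorithm in the form of Lemma 7. In dimension $N_0$, set $B_0=RA_0\in W_0$ and $B_t=RA_tR^{-1}$. The $B_t$ for $t\ge1$ are contractions in the first algebra of (3.2). We keep all of these fixed.

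Put $N=y^{-2}$ in the formulas of Lemma 8. Define the inverses and roots by power series in $y$, with $\Lambda^{-1/2}=y\,(y^2\Lambda)^{-1/2}$. The series converge because $\|K-N\|$ and $\|\Lambda-N\|$ are at most $2a\le|N|/5$.

For integer $N$, either sign of $y$ gives an equivariant unitary $R$, since changing the sign only negates some summands. The vector $R^{-1}B_0$ and the gates $R^{-1}B_tR$ therefore form an algorithm. With $Q=R\mathcal OR^{-1}$ and $Q'=R\mathcal O^\dagger R^{-1}$, it accepts with probability
$$B_0^\dagger Q'B_1^\dagger\cdots Q'B_k^\dagger\,B_kQ\cdots B_1QB_0. \tag{4.2}$$

**Step 2: Complex dimensions.** Suppose the oracle is supported on the first $M$ points. All remaining points then play the same role, and we denote each of them by $*$.

Let $\hat F_a$ be the space of functions on tuples $z\in([M]\cup\{*\})^a$ whose entries other than $*$ are distinct. Let $s(z)$ count the stars. Coordinate permutations and the $E_j$ act as before. Define
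$$(D_jf)(z)=\sum_{u\in[M]\setminus z}f(z,u)+(N-M-s(z))\,f(z,*),$$
with the new entry in position $j$. In the hatted version of (4.1), the part with $x_0\in[M]$ is $\mathbb C^M\otimes\hat F_a$. Let $U_i$ and $U_i^\dagger$ act on its first factor and annihilate the part with $x_0=*$.

Every factor of (4.2) now makes sense for complex $y$. Call the resulting scalar $\hat\Phi_y(U)$. For integer $N\ge M$, pulling functions back along $[N]\to[M]\cup\{*\}$ intertwines all these operators with the original ones. So $\hat\Phi_y(U)$ then equals (4.2) on the family $U\oplus0$.

Suppose $M\le|N|$, and use the norm
$$\|f\|^2=\sum_z|N|^{s(z)}|f(z)|^2.$$
Coordinate permutations are unitary, so the $B_t$ are contractions. A query has norm at most $\max_i\|U_i\|$. Counting and Cauchy–Schwarz give
$$\|E_j\|^2\le M+|N|\le2|N|,\qquad\|D_j\|^2\le M+\frac{(3|N|)^2}{|N|}\le10|N|.$$
Since $\|E\|^2\le2a|N|$ and $\|\Delta\|^2\le a\le|N|/10$, it follows that
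$$\|K^{-1}\|\le\frac2{|N|},\qquad\|EK^{-1}\|\le1,\qquad\|J\|\le2|N|^{1/2},\qquad\|\Lambda^{-1/2}\|\le2|N|^{-1/2}.$$
Thus the formulas for $R$ and $R^{-1}$ have norm $O(1)$, and $|\hat\Phi_y(U)|\le(C\max_i\|U_i\|)^{2k}$.

**Step 3: Coefficients.** Regard (4.2) as a multilinear form in its $2k$ oracle occurrences. By equivariance, the coefficient of a product of matrix entries depends only on its pattern $T$. It can be computed by inserting matrix units supported on $[4k]$. The model of Step 2 with $M=4k$ therefore extends it to a function $c_T(y)$ of the stated kind. Properties 1 and 2 follow.

For any $M$, the meromorphic functions $\Phi_y(U)$ and $\hat\Phi_y(U)$ agree at $y=N^{-1/2}$ for all large integers $N$. They are therefore equal, which proves property 3. ∎

### 4.4 Extending permutation ensembles

**Lemma 10 (Growth bound).** *Fix a permutation ensemble of width $d$ and degree $L$, let $\Phi$ be as in Lemma 9, and put $n_0=20kL$. There is a function $f$, holomorphic near the disc $|z|\le n_0^{-1/2}$ and bounded on it by $e^{CkL}$, such that for all integers $n\ge n_0$*
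$$f(\pm n^{-1/2})=\mathbb E\,\Phi_{\pm(dn)^{-1/2}}(U),\qquad\text{where $U$ has dimension }dn.$$

*Proof.* Expand $\operatorname{inj}_T(U)$ over block indices, words, and the points of $[n]$ that the words visit. Group the terms by the equalities among these points. Consider a group that uses $v$ distinct points and $e_j$ distinct entries of $P_j$. If those entries are compatible with a permutation, they all equal one with probability $1/(n)_{e_j}$; otherwise the group vanishes. The labels contribute a factor independent of $n$. Hence
$$\mathbb E\operatorname{inj}_T(U)=\sum_{v,e}b_{T,v,e}\,\frac{(n)_v}{\prod_j(n)_{e_j}},\qquad v+\sum_je_j\le\ell:=6kL, \tag{4.3}$$
with coefficients independent of $n$.

Define $f(z)$ by setting $n=z^{-2}$ in (4.3), multiplying by $c_T(z/\sqrt d)$, and summing over $T$. Its only possible singularity in the disc is a pole at $0$. There is none, because $f(n^{-1/2})\in[0,1]$ for integers $n\ge n_0$. By the maximum principle it suffices to bound $f$ when $|n|=n_0$. Fix such a $z$.

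**Thinning.** Sample the permutations and labels at size $n_0$. Independently keep each point with probability $t_0$, and each nonzero entry of $P_j$ with probability $t_j$. In every word, replace $P_j$ by its thinned version and $P_j^{-1}$ by the transpose of that version. Insert the projector onto the kept points between all factors and at both ends.

The thinned words are contractions, so the resulting matrices $\tilde U_i$ have norm at most $2^L$ by Schur's test. Each term of (4.3) survives with probability $t_0^v\prod_jt_j^{e_j}$. Therefore
$$\Psi(t):=\mathbb E\,\Phi_{z/\sqrt d}(\tilde U)=\sum_{T,v,e}c_T(z/\sqrt d)\,b_{T,v,e}\,\frac{(n_0)_v}{\prod_j(n_0)_{e_j}}\,t_0^v\prod_jt_j^{e_j}.$$
This polynomial has total degree at most $\ell$. By property 3 of Lemma 9, it is bounded by $(C2^L)^{2k}$ on $[0,1]^{m+1}$.

**Changing the dimension.** To turn $\Psi$ into $f(z)$, replace $t_j^s$ by $\phi_j(s)$, where
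$$\phi_0(s)=\frac{(n)_s}{(n_0)_s},\qquad\phi_j(s)=\frac{(n_0)_s}{(n)_s}\quad(j\ge1).$$
We have $\phi_j(0)=1$, and $|\phi_j(s)|\le3^s$ for $s\le\ell\le n_0/2$. Thus
$$1+2\operatorname{Re}\sum_{s=1}^{\ell}\phi_j(s)\,9^{-s}e^{-\mathrm is\theta}$$
is a probability density with respect to $d\theta/2\pi$. Under it, $\zeta_j=9e^{\mathrm i\theta}$ satisfies $\mathbb E\zeta_j^s=\phi_j(s)$ for $s\le\ell$. Taking the $\zeta_j$ independent gives $f(z)=\mathbb E\Psi(\zeta)$.

It remains to bound $\Psi(\zeta)$ independently of $m$. Write $\zeta=\frac12\mathbf1+\alpha+\mathrm i\beta$, where $\alpha,\beta$ are real vectors with entries in $[-10,10]$. The bivariate polynomial
$$(u,u')\mapsto\Psi\big(\tfrac12\mathbf1+(u\alpha+u'\beta)/40\big)$$
is bounded by $(C2^L)^{2k}$ on $[-1,1]^2$, and equals $\Psi(\zeta)$ at $(40,40\mathrm i)$. A polynomial of degree $\ell$ bounded by one on $[-1,1]$ is at most $(2|u|+1)^\ell$ at any complex $u$, by the Bernstein–Walsh inequality. Applying this in each variable gives $|\Psi(\zeta)|\le81^{2\ell}(C2^L)^{2k}\le e^{CkL}$. ∎

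### 4.5 Unitary symmetry and negative dimension

For $\vec\imath\in I^{2k}$ and $\pi\in\mathsf S_{2k}$, put
$$\operatorname{Tr}_{\vec\imath,\pi}(U)=\operatorname{Tr}\big[\pi\,(U_{i_1}\otimes\cdots\otimes U_{i_k}\otimes U_{i_{k+1}}^\dagger\otimes\cdots\otimes U_{i_{2k}}^\dagger)\big].$$
This is a product of traces, one for each cycle of $\pi$.

**Lemma 11 (Extension and duality).** *Fix a $k$-query algorithm in dimension $N_0\ge20k$. There are functions $c_{\vec\imath,\pi}(y)$, holomorphic near the disc $|y|\le1/(20k)$ and bounded on it by $C^k$, such that for each integer $N\ge20k$ both*
$$\sum_{\vec\imath,\pi}c_{\vec\imath,\pi}(1/N)\operatorname{Tr}_{\vec\imath,\pi}\qquad\text{and}\qquad\sum_{\vec\imath,\pi}\operatorname{sgn}(\pi)\,c_{\vec\imath,\pi}(-1/N)\operatorname{Tr}_{\vec\imath,\pi}$$
*are acceptance probabilities of $k$-query algorithms in dimension $N$. At $N=N_0$, the first is the given acceptance probability averaged over unitary conjugations.*

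*Proof.* **Step 1: The coupling.** Put $y=1/N$. We reuse the letters of Section 4.2 for the analogous operators. Let $X=V\otimes H_{b-1,b}$, viewed inside $V^{\otimes b}\otimes\bar V^{\otimes b}$ with the query register as the last $V$ factor.

Let $\cup$ append the unit vector $N^{-1/2}\sum_x|x\rangle|\bar x\rangle$ as the last $V$ and $\bar V$ factors, and let $\cap=\cup^\dagger$. Let $E_j$ be $\cup$ followed by the exchange of the $\bar V$ factors $j$ and $b$. Put $E=(E_1\ \cdots\ E_b)$ and $D=E^\dagger$. Then $DE=1+y\Gamma$, where $\Gamma$ is self-adjoint, with zero diagonal and with permutations of factors as its other entries. Let $\Theta$ be the sum of the transpositions $(j\ b)$, $j<b$, of the $V$ factors.

The self-adjoint operator $\Omega=\Theta-NED$ equals $\sum_{u,v}\rho(e_{uv})\otimes e_{vu}$, where $\rho$ is the Lie algebra action on the memory. So $\Omega$ preserves $X$. The map $D:X\to H_{b-1,b-1}^{\oplus b}$ has kernel $H_{b,b}$, and it is onto by (3.1). Let $Y$ be its right inverse with range orthogonal to the kernel.

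On $X$ we have $D\Theta=0$, and hence $D\Omega=-(N+\Gamma)D$. Thus $\Omega$ preserves the kernel and its complement, which gives $\Omega Y=-Y(N+\Gamma)$. Equivalently, $Y+y(\Theta Y+Y\Gamma)=E$. Since $\|\Theta\|,\|\Gamma\|\le k$, the solution is
$$Y=\sum_{r,s\ge0}(-y)^{r+s}\binom{r+s}{r}\Theta^rE\,\Gamma^s.$$

Let $Y'$ be the same series with terms $\Gamma^sD\,\Theta^r$. It maps $X$ into $H_{b-1,b-1}^{\oplus b}$, because any two disjoint contractions annihilate $X$. So $\Lambda=Y'Y$ is the Gram operator of $Y$, and
$$Rv=(v-YDv,\ \Lambda^{1/2}Dv),\qquad R^{-1}(f,h)=f+Y\Lambda^{-1/2}h$$
realize (3.1) unitarily. We have $\|DE-1\|\le1/20$ and $\|Y-E\|\le\|E\|/9$. Hence $\|\Lambda-1\|<1/2$, and the roots are given by the binomial series.

As in Lemma 9, conjugating the symmetric algorithm by $R$ in dimension $N_0$ gives fixed $B_t$, now in the second algebra of (3.2). Formula (4.2) defines an algorithm in every dimension $N\ge20k$.

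**Step 2: Complex dimensions.** Fix $\vec\imath$, and let $X_1,\dots,X_{2k}$ be the successive oracle matrices in (4.2). Identify $V^{\otimes b}\otimes\bar V^{\otimes b}$ with $\operatorname{End}(V^{\otimes b})$. After $t$ oracle uses, the state is a combination of the tensors
$$N^{-b/2}\operatorname{Tr}_{\text{last }t}\big[\pi\,(1^{\otimes b}\otimes X_1\otimes\cdots\otimes X_t)\big],\qquad\pi\in\mathsf S_{b+t},$$
with coefficients in the multiplicity spaces. The operations act on the symbol $\pi$ as follows.

- Permutations of factors multiply $\pi$ on the left or right.
- The map $\cup$ adds a fixed point.
- The map $\cap$ deletes $b$ from its cycle, with weight $1$ if $b$ is fixed and weight $y$ otherwise.
- A query adds a new point and multiplies by its transposition with $b$.

These rules define operators on $\ell^2(\mathsf S_{b+t})$ for complex $y$. There the $B_t$ are contractions, and the queries and $E$ are isometries. Deletion is at most $3k$-to-one, so $\|D-E^*\|\le\sqrt{3kb}\,|y|\le1/10$, where $*$ denotes the $\ell^2$ adjoint. It follows that
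$$\|Y-E\|\le\tfrac19,\qquad\|Y'-E^*\|\le\tfrac29,\qquad\|\Lambda-1\|<\tfrac12.$$
So the formulas for $R$ and $R^{-1}$ are holomorphic and have norm $O(1)$. Formula (4.2) then produces a vector in $\ell^2(\mathsf S_{2k})$ of norm at most $C^k$. Its coordinates are the $c_{\vec\imath,\pi}(y)$.

**Step 3: Duality.** Replace $y$ by $-y$ and conjugate all operators by $\pi\mapsto\operatorname{sgn}(\pi)\pi$. This fixes $\cup$. It also fixes $\cap$, because deleting a point from a nontrivial cycle changes the sign of the permutation. It multiplies each permutation of factors by its sign, and each query by $-1$.

With $\varepsilon=\operatorname{diag}(-1,\dots,-1,1)$, the effect is
$$E\mapsto E\varepsilon,\qquad D\mapsto\varepsilon D,\qquad y\Theta\mapsto y\Theta,\qquad y\Gamma\mapsto\varepsilon\,y\Gamma\,\varepsilon.$$
Hence $Y\mapsto Y\varepsilon$ and $\Lambda\mapsto\varepsilon\Lambda\varepsilon$, so that $R\mapsto(1\oplus\varepsilon)R$ and $R^{-1}\mapsto R^{-1}(1\oplus\varepsilon)$. The sign twist is a $*$-automorphism of (3.2), so the $B_t$ remain contractions. They absorb the factors $1\oplus\varepsilon$, and the $2k$ signs from the queries cancel. Thus the numbers $\operatorname{sgn}(\pi)c_{\vec\imath,\pi}(-y)$ are the coefficients at $y$ of another algorithm of the form (4.2). ∎

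### 4.6 Equal limits

We need two facts from Weingarten calculus [CMN22, MP19]. Take $c$ words of total length at most $2\ell$ in independent Haar unitaries of dimension $n>\ell$.

* **(W1)** The expected product of their traces is a sum of at most $(\ell!)^2$ terms. Each is $n^s$, with $0\le s\le2\ell+c$, times a product of Weingarten functions of order at most $\ell$. A Weingarten function is a coefficient of $\prod_i(n+J_i)^{-1}$, where the Jucys–Murphy elements $J_i$ have norm less than $\ell$. So it has modulus at most one for complex $|n|\ge\ell+1$.
* **(W2)** The resulting rational function is multiplied by $(-1)^c$ under $n\mapsto-n$. Indeed, the exponents in its expansion are Euler characteristics of orientable surfaces with $c$ boundary components.

**Lemma 12 (Constant query budgets).** *Fix $k$ and two ensembles with the same limit. Along some sequence $N\to\infty$, we have $\mathrm{Adv}_k(N)=O(1/N)$ for permutation ensembles and $\mathrm{Adv}_k(N)=O(1/N^2)$ for Haar ensembles. The implied constants may depend on $k$ and on the ensembles.*

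*Proof.* Let $\mathcal V$ be the span of the $t_T$ with $2k$ edges, using only products of traces in the Haar case. We regard these as functions on oracles of all dimensions. The space is finite-dimensional. Choose a basis among the $t_T$, and finitely many oracles $X^{(j)}$ on which evaluation is injective. Let $N$ be a large multiple of their dimensions and of the two widths.

In dimension $N$, any symmetrized acceptance probability agrees with some $F\in\mathcal V$. This follows from Lemma 9 and Möbius inversion, or from Lemma 11. Replacing $X^{(j)}$ by a direct sum of copies of total dimension $N$ shows that $F(X^{(j)})\in[0,1]$. So the coordinates of $F$ are bounded independently of $N$ and of the algorithm.

For each basis element, $\mathbb E\,t_T(U)-\mathbb E\,t_T(U')$ is rational in $N$, by (4.3) or (W1). It tends to zero, so it is $O(1/N)$. In the Haar case it is even by (W2), so it is $O(1/N^2)$. ∎

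## 5 Proof of main results

*Proof of Theorems 1 and 2.* Take $\nu=2$ for permutation ensembles and $\nu=1$ for Haar ensembles. Fix a $k$-query algorithm in dimension $N_0\ge20k$. To each ensemble, of width $d_1\le d$ say, we attach a function $f$ that satisfies the hypotheses of Lemma 6.

For a permutation ensemble, take $f$ from Lemma 10 and $p=\lceil CkL\rceil\ge20kL$. Property 2 of Lemma 9 bounds the samples.

For a Haar ensemble, let $r_{\vec\imath,\pi}(n)$ be the rational function $\mathbb E\operatorname{Tr}_{\vec\imath,\pi}(U)$, and set
$$f(z)=\sum_{\vec\imath,\pi}c_{\vec\imath,\pi}(z/d_1)\,r_{\vec\imath,\pi}(1/z).$$
A permutation in $\mathsf S_{2k}$ with $c$ cycles has sign $(-1)^c$. So (W2) gives $r_{\vec\imath,\pi}(-n)=\operatorname{sgn}(\pi)\,r_{\vec\imath,\pi}(n)$. Lemma 11 now shows that $f(\pm1/n)\in[0,1]$ for integers $n\ge20kL$. In particular, $f$ has no pole at $0$.

Each $\operatorname{Tr}_{\vec\imath,\pi}(U)$ expands into products of traces of words of total length at most $2kL$. The absolute values of the coefficients sum to at most $d^{2k}4^{kL}$. On the circle $|z|=1/(20kL)$, (W1) therefore gives
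$$|f|\le|I|^{2k}\,(2k)!\,C^k\,d^{2k}\,4^{kL}\,((kL)!)^2\,(20kL)^{2kL+2k}.$$
By the maximum principle, Lemma 6 applies with $p=\lceil CkL\log(2kLd|I|)\rceil$.

In either case, substitute $z=d_1^{1/\nu}y$, and let $\beta(y)$ be the difference of the functions attached to the two ensembles. Put $\tau=d^{1/\nu}p^{1+1/\nu}$. For $0\le y\le1/(32\tau)$, Lemma 6 gives
$$|\beta(y)-\beta(0)|\le C\tau y,\qquad|\beta(y)-\beta(0)-y\beta'(0)|\le C\tau^2y^2. \tag{5.1}$$
We only need dimensions with $N^{-1/\nu}\le1/(32\tau)$, since the claimed bounds are trivial otherwise. For these, $|\beta(N^{-1/\nu})|$ is the advantage of an algorithm in dimension $N$. At $N=N_0$ it is the advantage of the original algorithm.

The first inequality in (5.1) therefore yields
$$\mathrm{Adv}_k(N_0)\le\mathrm{Adv}_k(N)+C\tau\big(N_0^{-1/\nu}+N^{-1/\nu}\big).$$
The same holds with $N$ and $N_0$ exchanged. So $\mathrm{Adv}_k(N)$ converges, and it lies within $C\tau N^{-1/\nu}$ of its limit. This is the first assertion of each theorem.

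If the ensembles have the same limit, Lemma 12 gives $\beta(y)=O(y^2)$ along a sequence $y\to0$. Hence $\beta(0)=\beta'(0)=0$. The second inequality in (5.1) then bounds the original advantage by $C\tau^2N_0^{-2/\nu}$. This is $Cdp^3/N_0$ for permutations and $C(dp^2/N_0)^2$ for Haar unitaries, as claimed. ∎

## Appendix A Free words

Suppose the oracles are permutations, possibly with phases. Once one vertex in each component of $T$ is placed, at most one term of $t_T$ is nonzero. So $\mathbb E\,t_T$ is the mean of a bounded function of the balls of fixed radius around $c(T)$ independent uniform roots. To check that two ensembles have the same limit, it suffices to compare these balls.

*Proof of Corollary 4.* Exploring such balls in the graph of the $Z_j$ reveals boundedly many values. Each meets an earlier vertex with probability $O(1/N)$. So with probability $1-o(1)$ the balls are disjoint trees. Since the $w_i$ satisfy no relation, the same holds in the graph of the $w_i(Z)$.

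In the phased case, condition on the permutations. Each edge of the latter trees carries the product of the phases along a path in the graph of the $Z_j$. A nonzero integer combination of tree edges has nonzero boundary. The corresponding combination of paths has the same boundary, so it is nonzero too. Thus every nontrivial monomial in the edge phases has mean zero, and the edge phases are independent and uniform. The balls therefore have the same limiting law as for independent copies, and Theorem 1 applies.

For Haar unitaries, the normalized trace of a nontrivial word tends to zero in probability [Voi91]. A reduced nontrivial word in the $w_i$ is nontrivial in the $Z_j$. So the limits agree, and Theorem 2 applies. ∎

The words (1.1) are free. In a reduced product of them, consecutive letters $Z_3^{\pm1}$ are separated by $(g_sg_t)^{\pm1}$, or by $g_sg_t^{-1}$ or $g_s^{-1}g_t$ with $s\ne t$. None of these is trivial, so no $Z_3$ cancels.

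## Appendix B Testing bounded-degree graphs

A graph of maximum degree $4$ is $\epsilon$-far from a property if at least $4\epsilon N$ edges must be changed to obtain it.

*Proof of Corollary 5.* For $j=1,2$, consider the three ensembles
$$U_j=P_j,\qquad U_j=\begin{pmatrix}0&P_j\\P_{j+2}&0\end{pmatrix},\qquad U_j=\begin{pmatrix}P_j&0\\0&P_{j+2}\end{pmatrix},$$
together with inverses. In each, fixed balls around random roots are disjoint trees with probability $1-o(1)$. So all three have the same limit.

Join $x$ to $U_jx$, and delete loops and repeated edges. An adjacency-list query to this graph costs $O(1)$ oracle queries. The second graph is bipartite, and the third has two disconnected halves.

For the first multigraph, Friedman's theorem [Fri08] bounds all nontrivial eigenvalues in modulus by $2\sqrt3+o(1)<3.5$, with probability $1-o(1)$. In that event every bipartition leaves at least $N/8$ edges uncut. Only $O(1)$ edges are deleted in expectation, so with probability $1-o(1)$ the graph is $1/40$-far from bipartite. Also, every set $S$ with $|S|\le N/2$ has at least $|S|/4$ outgoing edges in the multigraph, and hence at least $|S|/16$ outside neighbors.

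A bounded-error algorithm for either task thus has advantage at least $1/3-o(1)$. Theorem 1 forces $k=\Omega(N^{1/3})$. ∎

## Appendix C Optimality

*Proof of Proposition 3.* Use the first and third ensembles of Appendix B, with $r$ independent oracles in place of two. They have the same limit for every $r$. The images of a fixed point under the $r$ oracles are independent and uniform on a set of size $n$, where $n=N$ in one case and $n=N/2$ in the other.

Run the collision search of [BHT98]. Read $j$ images, apply $j$ Grover iterations to the other indices in search of an image already seen, and accept if one is found. This uses $O(j)$ queries. As $r\to\infty$, the acceptance probability tends to
$$\mathbb E\sin^2\!\Big((2j+1)\arcsin\sqrt{j'/n}\Big),$$
where $j'$ is the number of distinct images read. Since $j'=j$ with probability $1-O(j^2/n)$, this equals
$$\big(1+O(j^3/n)\big)\,\frac{j(2j+1)^2}{n}.$$
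For $j=\Theta(k)$ and $r$ large enough, the two cases differ by $\Omega(k^3/N)$. ∎
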